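\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\di}{\,\mathrm d}
\newcommand{\im}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cdls}{c_{\mathrm{dls}}}
\newcommand{\cht}{c_{\mathrm{ht}}}
\newcommand{\xcm}{x_{\mathrm{cm}}}

\begin{document}

\title{Sharp Lower Bounds on Least Squares Errors of Measures\\ via Random Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a boundedly supported probability measure on a real separable Hilbert space of dimension greater than $d\geq1$. Lerman and Whitehouse showed that the mean squared error of the best $d$-dimensional affine fit to $d+2$ independent samples is, in expectation, at most that of $\mu$. We prove that the optimal constant in this inequality is $1/2$ for every $d$. For $N\geq d+2$ samples it is $(N-d-1)/(N-d)$, which extends Bessel's correction to principal component analysis. For $p$-th powers of distances and $d+2$ samples there is a transition at $p=2$. The optimal constant is at most $1/2$ for $p\geq2$ and equals $1$ for $p=1$. For $1<p<2$ its distance from $1$ is comparable to $d^{1/2-1/p}$, with constants depending only on $p$. We also find the optimal least squares constant for simplices with a vertex at the center of mass and, within a factor of two, the one for the squared minimal height.
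\end{abstract}

\section{Introduction}

We fix an integer $d\geq1$ and a real separable Hilbert space $H$ with $\dim H\geq d+1$. Throughout, $\mu$ is a Borel probability measure on $H$ with bounded support. A $d$-flat is a $d$-dimensional affine subspace. For $1\leq p<\infty$, the $L_p$ error $e_p(\mu,d)$ is given by
\[
e_p^p(\mu,d)=\inf_{L}\int\dist^p(x,L)\di\mu(x),
\]
where $L$ ranges over all $d$-flats. The case $p=2$ is the least squares (LS) error.

Lerman and Whitehouse~\cite{LW} compare the LS error with averages of geometric condition numbers (GCNs), which measure the flatness of a simplex $X=(x_0,\ldots,x_{d+1})\in H^{d+2}$. One of these, $\cdls(X)$, is the LS error of the uniform measure on the vertices of $X$. Their basic lower bound on the LS error~\cite[Proposition~6.1]{LW} reads
\begin{equation}\label{eq:LW}
\int_{H^{d+2}}\cdls^2(X)\di\mu^{d+2}(X)\leq e_2^2(\mu,d),
\end{equation}
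and their bounds for several other GCNs are deduced from it. We determine how far~\eqref{eq:LW} can be improved.

The question makes sense for any sample size $N\geq d+2$ and any exponent. Let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu$, and let $K_p(d,N)$ be the smallest constant such that
\begin{equation}\label{eq:defK}
\E\,e_p^p(\mu_N,d)\leq K_p(d,N)\cdot e_p^p(\mu,d)\quad\text{for all }\mu.
\end{equation}
We write $K_p(d)=K_p(d,d+2)$. Testing $\mu_N$ against a fixed flat shows that $K_p(d,N)\leq1$, and~\eqref{eq:LW} is the statement $K_2(d)\leq1$.

If a point is fitted instead of a flat, then the answer for $p=2$ is the identity behind Bessel's correction:
\[
\E\,e_2^2(\mu_N,0)=\frac{N-1}{N}\,e_2^2(\mu,0).
\]
For $d$-flats, a count of degrees of freedom suggests the factor $(N-d-1)/N$, which would improve~\eqref{eq:LW} by a factor of $d+2$. We show that the correct value is
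\begin{equation}\label{eq:intro1}
K_2(d,N)=\frac{N-d-1}{N-d},\qquad\text{and in particular}\qquad K_2(d)=\frac12 .
\end{equation}
Thus~\eqref{eq:LW} can be improved by a factor of exactly two in every dimension. The nearly extremal measures consist of a geometric sequence of points on the moment curve and one rare outlier.

It is remarked in~\cite[Section~9.1]{LW} that the comparisons extend to $L_p$ errors. We find that the constants behave differently on the two sides of $p=2$:
\begin{equation}\label{eq:intro2}
K_1(d)=1,\qquad 1-K_p(d)\approx d^{\frac12-\frac1p}\ \ (1<p<2),\qquad K_p(d)\leq\frac12\ \ (p\geq2),
\end{equation}
where the comparison depends only on $p$. Hence the $L_p$ version of~\eqref{eq:LW} can be improved by a factor independent of $d$ if and only if $p\geq2$.

The bound with constant $1$ is also familiar in kernel principal component analysis~\cite{SWCK}. The best earlier bound that we know for arbitrary measures is $K_2(d,N)\leq(N-1)/N$. It follows from the concavity of the sum of the trailing eigenvalues of a covariance, in the manner of~\cite{CO}, and it tends to $1$ when $N=d+2$ and $d\to\infty$. The factor $(N-d-1)/N$ is classical for a correctly specified linear regression with noise of constant variance. For random designs, the optimism of the training error has been studied under an additive noise model~\cite{RT} and asymptotically~\cite{LZ}. Mourtada~\cite{M} combined leverage scores with Jensen's inequality to obtain a distribution-free bound on a different quantity, the minimax prediction risk.

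Our upper bounds use a method from the theory of self-normalized sums. Wang and Zhou~\cite[Lemma~4.2]{WZ} proved that an off-diagonal entry of the hat matrix is a positive definite kernel in the two corresponding observations. They deduced a lower bound on the second moment of a multivariate self-normalized sum, whose scalar case appears in~\cite{J}. We apply their lemma twice, first to the residuals and then to the sample as seen from one of its own points. For $p<2$ the main additional tool is a small ball estimate from below for the linear dependence of i.i.d.~vectors, with an absolute constant (Lemma~\ref{lem:small}). A related estimate for the least singular value, with constants depending on the distribution, appears in~\cite{GM}.

\subsection{Organization and Further Results}

Section~\ref{sec:notation} fixes notation and expresses the errors in terms of affine dependences. Section~\ref{sec:examples} constructs the examples. We prove~\eqref{eq:intro1} in Section~\ref{sec:L2} and~\eqref{eq:intro2} in Section~\ref{sec:Lp}. Section~\ref{sec:other} treats two more inequalities of~\cite{LW}. For the squared minimal height, the constant $(d+2)^3/2$ obtained there is reduced to $2(d+2)$, and it cannot be reduced below $d+2$. For simplices with a vertex at the center of mass, the constant $1$ is reduced to its optimal value $2(d+1)/(3(d+2))$. Section~\ref{sec:stat} gives the statistical interpretation, and Section~\ref{sec:discuss} lists what remains open.

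\section{Notation and Preliminary Reductions}\label{sec:notation}

\subsection{Norms and Comparisons}

The exponent conjugate to $p$ is always $q$. We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|$ for Euclidean and Hilbert norms, and $\one=(1,\ldots,1)$. The notation $f\lessapprox g$ means that $f\leq Cg$ with $C$ depending only on $p$, and $f\approx g$ means that this holds in both directions. Samples from $\mu$ are denoted by $x_0,\ldots,x_{N-1}$.

\subsection{Coordinates over a Flat}\label{sec:smooth}

Given a $d$-flat $L$, we use orthogonal coordinates $x=(u,z)$, where $u\in\R^d$ and $L=\{z=0\}$. Thus $\dist(x,L)=\|z\|$. To prove that $K_p(d,N)\leq K$, it suffices to show for each $L$ that
\begin{equation}\label{eq:goal}
\E\,e_p^p(\mu_N,d)\leq K\cdot\E\|z_0\|^p.
\end{equation}
In doing so we may assume that \emph{the law of $u$ is absolutely continuous}. Indeed, add to each $u_i$ an independent vector uniformly distributed in the centered ball of radius $\eta$. This preserves $z_i$ and the center of mass, and it changes $e_p(\mu_N,d)$ by at most $\eta$. We then let $\eta\to0$. We make this assumption in all proofs of upper bounds on the constants. Under it, any $d+1$ of the $u_i$ are almost surely affinely independent.

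\subsection{Dependences}

A \emph{dependence} of $v_1,\ldots,v_n\in\R^k$, where $n>k$, is a vector $b\in\R^n$ with $\sum b_iv_i=0$. If $P$ is the orthogonal projection onto the space of dependences, we set
\[
T(v_1,\ldots,v_n)=\sum_{i,j}P_{ij}=\|P\one\|^2=\max_{b}\frac{(\sum b_i)^2}{\|b\|^2},
\]
where $b$ ranges over the nonzero dependences.

An \emph{affine dependence} of $u_0,\ldots,u_{N-1}$ is a dependence of the vectors $(1,u_i)$. These are exactly the vectors
\begin{equation}\label{eq:ab}
a=\Big(-\sum b_i,\ b\Big),\quad\text{where $b$ is a dependence of }u_1-u_0,\ldots,u_{N-1}-u_0.
\end{equation}
Let $P$ be the projection onto the affine dependences. Since $P_{00}=\max_a a_0^2/\|a\|^2$, equation~\eqref{eq:ab} gives
\begin{equation}\label{eq:P00}
P_{00}=\frac{T}{1+T},\qquad T=T(u_1-u_0,\ldots,u_{N-1}-u_0).
\end{equation}
The vectors $(f(u_i))_i$, with $f$ a real affine function, form the kernel of $P$. The graph of an affine map $z=f(u)$ is a $d$-flat, and therefore
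\begin{equation}\label{eq:rss}
N\,e_2^2(\mu_N,d)\leq\min_{f\text{ affine}}\sum_i\|z_i-f(u_i)\|^2=\sum_{i,j}P_{ij}\langle z_i,z_j\rangle.
\end{equation}

When $N=d+2$, the affine dependence $a\neq0$ is almost surely unique up to scaling. For $1<p<\infty$ we then have
\begin{equation}\label{eq:rssp}
(d+2)\,e_p^p(\mu_{d+2},d)\leq\frac{\|\sum a_iz_i\|^p}{\|a\|_q^p}.
\end{equation}
To see this, let $r_i=\sgn(a_i)|a_i|^{q-1}\|a\|_q^{-q}\sum_ja_jz_j$. Then $\sum a_i(z_i-r_i)=0$, so the points $(u_i,z_i-r_i)$ are affinely dependent and lie on a $d$-flat. The sum $\sum\|r_i\|^p$ is the right side of~\eqref{eq:rssp}.

\section{Measures with a Rare Outlier}\label{sec:examples}

Our examples lie in a copy of $\R^d\times\R$ inside $H$. Nearly all of their mass is on $\R^d\times\{0\}$, and a light atom is placed slightly above the origin.

\subsection{The Error Caused by One Lifted Point}

We call $\beta\in\R^n$ a \emph{weight vector} for $u_1,\ldots,u_n\in\R^d$ if $\sum\beta_i=1$ and $\sum\beta_iu_i=0$. Its entries may be negative.

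\begin{lemma}\label{lem:lift}
Suppose that $u_1,\ldots,u_n$ affinely span $\R^d$ and have the weight vector $\beta$. Let $x_0=(0,h)$ and $x_i=(u_i,0)$ for $i\geq1$. Then for $1\leq p<\infty$,
\[
\liminf_{h\to0^+}\ h^{-p}\inf_L\sum_{i=0}^n\dist^p(x_i,L)\geq\|(1,\beta)\|_q^{-p}.
\]
\end{lemma}

\begin{proof}
Projecting $L$ orthogonally onto $\R^{d+1}$ does not increase the distances, so it suffices to consider hyperplanes of $\R^{d+1}$. Write $L=\{g=0\}$, where $g(u,z)=\langle\theta,u\rangle+sz+t$ and $\|\theta\|^2+s^2=1$. Then $\dist(x_i,L)=|g(x_i)|$ and $g(x_0)-\sum\beta_ig(x_i)=sh$. By H\"older's inequality,
\[
\sum_{i=0}^n|g(x_i)|^p\geq|s|^p\,h^p\,\|(1,\beta)\|_q^{-p}.
\]
Only hyperplanes for which the left side is at most $h^p$ affect the infimum. They satisfy $|\langle\theta,u_i-u_j\rangle|\leq2h$ for $i,j\geq1$. These differences span $\R^d$, so $\|\theta\|=O(h)$ and $|s|\to1$ uniformly over such hyperplanes.
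\end{proof}

\begin{proposition}\label{prop:outlier}
Let $u_1,\ldots,u_{N-1}$ be i.i.d.~in $\R^d$. Let $A$ be an event on which they affinely span $\R^d$, and let $\beta$ be a measurable choice of weight vector on $A$. Then
\[
K_p(d,N)\geq\E\left[\|(1,\beta)\|_q^{-p}\,1_A\right].
\]
\end{proposition}

\begin{proof}
Let $\nu$ be the law of $u_1$. The integrand is at most $1$, so by conditioning $\nu$ on larger and larger balls we may assume that its support is bounded. Put
\begin{equation}\label{eq:example}
\mu=(1-\epsilon)\,\nu\times\delta_0+\epsilon\,\delta_{(0,h)},
\end{equation}
so that $e_p^p(\mu,d)\leq\epsilon h^p$. A sample of size $N$ contains the outlier exactly once with probability $N\epsilon(1-\epsilon)^{N-1}$. Hence, with $x_i$ as in Lemma~\ref{lem:lift},
\[
K_p(d,N)\cdot\epsilon h^p\geq\E\,e_p^p(\mu_N,d)\geq\epsilon(1-\epsilon)^{N-1}\,\E\,\inf_L\sum_{i=0}^{N-1}\dist^p(x_i,L).
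\]
Divide by $\epsilon h^p$, let $h\to0$ using Lemma~\ref{lem:lift} and Fatou's lemma, and then let $\epsilon\to0$.
\end{proof}

\subsection{Lacunary Measures on the Moment Curve}\label{sec:lacunary}

For $0<\lambda<1$ and $M\in\mathbb N$, the \emph{lacunary variable} is $t=\lambda^j$, where $j$ is uniform in $\{1,\ldots,M\}$. We always let $\lambda\to0$ first, keeping the exponents fixed, and $M\to\infty$ afterwards.

Let $t_1>\cdots>t_{k+1}$ be distinct values of this variable. By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies $f(0)=\sum\ell_if(t_i)$, where
\begin{equation}\label{eq:lagrange}
\ell_i=\prod_{j\neq i}\frac{t_j}{t_j-t_i},\qquad\text{and}\qquad(\ell_1,\ldots,\ell_{k+1})\to(0,\ldots,0,1)\ \text{ as }\lambda\to0.
\end{equation}
The limit holds because a factor tends to $1$ if $t_j>t_i$ and to $0$ if $t_j<t_i$.

\begin{proposition}\label{prop:lower}
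We have $K_2(d,N)\geq(N-d-1)/(N-d)$, and $K_p(d)\geq2^{1-p}$ for $1\leq p<\infty$.
\end{proposition}

\begin{proof}
Let $u_i=(t_i,t_i^2,\ldots,t_i^d)$, where $t_1,\ldots,t_{N-1}$ are independent lacunary variables. Let $A$ be the event that the $t_i$ are distinct. On $A$ the $u_i$ affinely span $\R^d$, and $\Prob(A)\geq1-N^2/M$.

On $A$, relabel so that $t_1>\cdots>t_{N-1}$, and put $m=N-d-1$. For each of the $m$ indices $j>d$, the Lagrange coefficients of the nodes $t_1,\ldots,t_d,t_j$, extended by zeros, form a weight vector. Let $\beta$ be the average of these $m$ vectors. By~\eqref{eq:lagrange}, its first $d$ entries tend to $0$ and the other $m$ tend to $1/m$. Proposition~\ref{prop:outlier} gives, in the limit,
\[
K_p(d,N)\geq\big\|(1,\underbrace{1/m,\ldots,1/m}_{m})\big\|_q^{-p}.
\]
This equals $m/(m+1)$ when $p=2$, and $2^{1-p}$ when $m=1$.
\end{proof}

\section{The Optimal Lower Bound for $e_2^2(\mu,d)$}\label{sec:L2}

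\subsection{On Projections onto Random Dependences}

The kernel in the following proof, and the conclusion of part~(b), are those of Wang and Zhou~\cite[Lemma~4.2 and Proposition~4.3]{WZ}. We include the short argument in the form that we need.

\begin{lemma}\label{lem:proj}
Let $v_1,\ldots,v_n$ be random vectors in $\R^k$ with $n>k$. Let $P$ be the projection onto their dependences and let $T=T(v_1,\ldots,v_n)$.
\begin{enumerate}
\item[(a)] Let $y_1,y_2$ be bounded random vectors in a separable Hilbert space. If $(v_1,y_1)$ and $(v_2,y_2)$ are i.i.d.~and jointly independent of $(v_3,\ldots,v_n)$, then $\E\,P_{12}\langle y_1,y_2\rangle\leq0$.
\item[(b)] If the $v_i$ are i.i.d.~and almost surely span $\R^k$, then $\E\,T\leq n-k$.
\item[(c)] If $n=k+1$, $v_1\neq0$ is deterministic, and $v_2,\ldots,v_n$ are i.i.d.~and almost surely form a basis, then $\E\,T\leq2$.
\end{enumerate}
\end{lemma}

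\begin{proof}
We have $P_{12}=-\lim_{\eta\to0^+}v_1^\top(\eta I+\sum_lv_lv_l^\top)^{-1}v_2$. Condition on $v_3,\ldots,v_n$, and put $B=\eta I+\sum_{l\geq3}v_lv_l^\top$ and $w_i=B^{-1/2}v_i$. If $G$ is the Gram matrix of $w_1,w_2$, then the expression under the limit is the off-diagonal entry of $I-(I+G)^{-1}$, namely
\[
\frac{\langle w_1,w_2\rangle}{(1+\|w_1\|^2)(1+\|w_2\|^2)-\langle w_1,w_2\rangle^2}=\langle\Phi(w_1),\Phi(w_2)\rangle,\qquad
\Phi(w)=\bigoplus_{l\geq0}\frac{w^{\otimes(2l+1)}}{(1+\|w\|^2)^{l+1}}.
\]
Its product with $\langle y_1,y_2\rangle$ has conditional expectation $\|\E\,\Phi(w_1)\otimes y_1\|^2\geq0$. Since $\|\Phi\|^2\leq1/2$, bounded convergence gives~(a).

Part~(a) with $y_i=1$ shows that $\E\,T\leq\E\tr P=n-k$, which is~(b).

In~(c) the dependence $b=(b_1,b')$ is unique up to scaling, and $b'\neq0$. By the Cauchy--Schwarz inequality,
\[
T=\frac{(b_1+\sum b'_i)^2}{b_1^2+\|b'\|^2}\leq1+\frac{(\sum b'_i)^2}{\|b'\|^2}.
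\]
The vector $b'$ is the dependence of the projections of $v_2,\ldots,v_n$ onto $v_1^\perp$. These are $k$ i.i.d.~vectors spanning a space of dimension $k-1$. By~(b), the last fraction has expectation at most $1$ (for $k=1$ it equals $1$).
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
If $N\geq d+2$, then every boundedly supported probability measure $\mu$ on $H$ satisfies
\[
\E\,e_2^2(\mu_N,d)\leq\frac{N-d-1}{N-d}\,e_2^2(\mu,d).
\]
In particular,
\[
\int_{H^{d+2}}\cdls^2(X)\di\mu^{d+2}(X)\leq\frac12\,e_2^2(\mu,d).
\]
For every $d$ and $N$ these constants are optimal, even among finitely supported measures on $\R^{d+1}$.
\end{theorem}

\begin{proof}
Optimality is Proposition~\ref{prop:lower}, whose examples have finite support. It remains to verify~\eqref{eq:goal}. Lemma~\ref{lem:proj}(a), with $v_i=(1,u_i)$ and $y_i=z_i$, shows that the off-diagonal terms in~\eqref{eq:rss} have nonpositive expectation. By symmetry,
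\begin{equation}\label{eq:diag}
\E\,e_2^2(\mu_N,d)\leq\frac1N\,\E\sum_{i,j}P_{ij}\langle z_i,z_j\rangle\leq\E\left[P_{00}\|z_0\|^2\right].
\end{equation}
Now condition on $x_0$. The $N-1$ vectors $u_i-u_0$ are then i.i.d.~and almost surely span $\R^d$. By Lemma~\ref{lem:proj}(b), the quantity $T$ of~\eqref{eq:P00} satisfies $\E[T\mid x_0]\leq N-d-1$. The function $T/(1+T)$ is increasing and concave, so Jensen's inequality gives
\[
\E[P_{00}\mid x_0]\leq\frac{N-d-1}{N-d}.
\]
Substituting this in~\eqref{eq:diag} completes the proof.
\end{proof}

\section{Lower Bounds for $L_p$ Errors}\label{sec:Lp}

In this section $N=d+2$.

\begin{theorem}\label{thm:Lp}
For every $d\geq1$ the following statements hold.
\begin{enumerate}
\item[(a)] $K_1(d)=1$.
\item[(b)] If $1<p<2$, then $1-K_p(d)\approx(d+1)^{1/2-1/p}$, where the comparison depends only on $p$.
\item[(c)] If $2\leq p<\infty$, then $2^{1-p}\leq K_p(d)\leq1/2$.
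\end{enumerate}
Consequently, $\sup_dK_p(d)<1$ if and only if $p\geq2$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:Lp}}

Proposition~\ref{prop:lower} gives~(a) and the lower bound in~(c). For $p\geq2$ we extend the proof of Theorem~\ref{thm:main} by interpolation. For $p<2$ we first show that an outlier above a Gaussian cloud brings the constant close to $1$.

The longest step shows that no measure does substantially better. The constant $1$ results from applying H\"older's inequality to~\eqref{eq:rssp}, so we study when that inequality is nearly an equality. Cancellation forces a single $z_i$ to dominate the others, and then the corresponding $a_i$ must dominate as well. A small ball estimate limits how often this can happen.

\subsubsection{Preliminaries on Generic Samples}

We call i.i.d.~vectors $v_1,\ldots,v_n\in\R^{n-1}$, $n\geq2$, \emph{generic} if almost surely any $n-1$ of them form a basis. Their dependence $b$ is then unique up to scaling and has no zero entry. Both $\{(1,u_i)\}_{i=0}^{d+1}$ and, given $x_0$, $\{u_i-u_0\}_{i=1}^{d+1}$ are generic.

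Condition on $v_3,\ldots,v_n$, and let $\theta$ be a unit normal to their span. For $v$ outside this span, define $\alpha(v)\neq0$ and $w(v)=(w^3(v),\ldots,w^n(v))$ by
\[
\alpha(v)\,v=\theta+\sum_{l\geq3}w^l(v)\,v_l.
\]
Write $\alpha_i=\alpha(v_i)$ and $w_i=w(v_i)$ for $i=1,2$. Subtracting the two identities shows that, up to scaling,
\begin{equation}\label{eq:two}
b=(\alpha_1,\ -\alpha_2,\ w_2-w_1).
\end{equation}
The pairs $(\alpha_1,w_1)$ and $(\alpha_2,w_2)$ are conditionally i.i.d.

We also use a classical positivity property (see~\cite{S}). Let $(F_1,w_1)$ and $(F_2,w_2)$ be i.i.d., with $F_i$ bounded in a separable complex Hilbert space and $w_i\in\R^k$. Then
\begin{equation}\label{eq:pos}
\E\left[\langle F_1,F_2\rangle\,e^{-\tau\|w_1-w_2\|_r^r}\right]\geq0\qquad\text{for }\tau>0,\ 0<r\leq2.
\end{equation}
Indeed, $e^{-\tau\|\cdot\|_r^r}$ is the characteristic function of a vector $\omega$ with independent symmetric $r$-stable coordinates. The left side is thus the average over $\omega$ of $\|\E\,F_1e^{\im\langle\omega,w_1\rangle}\|^2$.

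For vectors $z_i$ we put $s_i=\|z_i\|^p$ and $\hat z_i=z_i/\|z_i\|$, with $\hat z_i=0$ if $z_i=0$. Finally, \eqref{eq:ab} gives the following analogue of~\eqref{eq:P00}:
\begin{equation}\label{eq:rho0}
\frac{|a_0|^q}{\|a\|_q^q}=\frac{R^q}{1+R^q},\qquad R=\frac{|\sum b_i|}{\|b\|_q},
\end{equation}
where $b$ is the dependence of $\{u_i-u_0\}_{i=1}^{d+1}$.

\subsubsection{Case I: $p\geq2$}

\begin{lemma}\label{lem:interp}
Let $2\leq p<\infty$. Let $(v_i,z_i)$, $1\leq i\leq n$, be i.i.d., with $z_i$ bounded in a separable Hilbert space and $v_1,\ldots,v_n$ generic with dependence $b$. If $\rho_i=|b_i|^q/\|b\|_q^q$, then
\[
\E\,\frac{\|\sum b_iz_i\|^p}{\|b\|_q^p}\leq\E\sum_i\rho_i\|z_i\|^p.
\]
\end{lemma}

\begin{proof}
Consider the random entire function
\[
f(\zeta)=\sum_{i:\,z_i\neq0}\sgn(b_i)\,\rho_i^{1-\zeta}s_i^{\zeta}\,\hat z_i,
\]
with values in the complexified space. It is bounded on the strip $0\leq\operatorname{Re}\zeta\leq1/2$. It satisfies $\|f(\im t)\|\leq1$ for real $t$, and $f(1/p)=\sum b_iz_i/\|b\|_q$. The function $\log\|f\|$ is subharmonic, and the line $\operatorname{Re}\zeta=1/2$ has harmonic measure $2/p$ at the point $1/p$. As in Hirschman's form of the three lines theorem~\cite{H}, there is therefore a probability measure $\kappa$ on $\R$, depending only on $p$, such that
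\[
\log\|f(1/p)\|\leq\frac2p\int\log\|f(1/2+\im t)\|\di\kappa(t).
\]
(For $p=2$ take $\kappa=\delta_0$.) By Jensen's inequality, $\|f(1/p)\|^p\leq\int\|f(1/2+\im t)\|^2\di\kappa(t)$.

Fix $t$ and expand $\|f(1/2+\im t)\|^2$. The diagonal terms add up to $\sum\rho_is_i$, so it suffices to show that each off-diagonal term has nonpositive expectation. By~\eqref{eq:two}, the term with indices $(1,2)$ is
\[
-\frac{\langle F_1,F_2\rangle}{|\alpha_1|^q+|\alpha_2|^q+\|w_1-w_2\|_q^q}
=-\int_0^\infty\big\langle F_1e^{-\tau|\alpha_1|^q},F_2e^{-\tau|\alpha_2|^q}\big\rangle\,e^{-\tau\|w_1-w_2\|_q^q}\di\tau,
\]
where $F_i=\sgn(\alpha_i)|\alpha_i|^{q(1/2-\im t)}s_i^{1/2+\im t}\hat z_i$. The integral of the absolute value is at most $\sqrt{s_1s_2}/2$, so Fubini's theorem applies. For each $\tau$ the vectors $F_ie^{-\tau|\alpha_i|^q}$ are bounded. Since $q\leq2$, inequality~\eqref{eq:pos} shows that the conditional expectation of the term is nonpositive.
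\end{proof}

Apply the lemma to $v_i=(1,u_i)$ and use~\eqref{eq:rssp}, \eqref{eq:rho0} and symmetry. This gives
\[
\E\,e_p^p(\mu_{d+2},d)\leq\E\left[\frac{R^q}{1+R^q}\,\|z_0\|^p\right].
\]
Now condition on $x_0$ and apply the lemma to $v_i=u_i-u_0$, with the constant $1$ in place of $z_i$. We obtain $\E[R^p\mid x_0]\leq1$, and hence $\E[R^q\mid x_0]\leq1$ because $q\leq p$. By Jensen's inequality, $\E[R^q/(1+R^q)\mid x_0]\leq1/2$. This proves~(c).

\subsubsection{Case II: The Example for $1<p<2$}\label{sec:gauss}

Let $n=d+1$ and let $u_1,\ldots,u_n$ be independent standard Gaussian vectors in $\R^d$. By rotation invariance, their dependences form a uniformly distributed line in $\R^n$. Their weight vector thus has the law of $\beta=g/\sum g_i$, where $g$ is standard Gaussian in $\R^n$. By Proposition~\ref{prop:outlier} and since $p-1\leq1$,
\[
1-K_p(d)\leq\E\left[1-(1+\|\beta\|_q^q)^{1-p}\right]\leq\E\min\{1,\|\beta\|_q^q\}.
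\]
Put $G=\sum g_i/\sqrt n$ and $g'=g-G\one/\sqrt n$. These are independent, $\E\|g'\|_q\lessapprox n^{1/q}$, and
\[
\beta=\frac{\one}{n}+\frac{g'}{\sqrt n\,G}.
\]
The density of $G$ is bounded and $q>1$, so $\E\min\{1,s^q/|G|^q\}\lessapprox s$ for all $s>0$. Taking $s=\|g'\|_q/\sqrt n$, we conclude that
\[
1-K_p(d)\lessapprox n^{1-q}+n^{1/q-1/2}\lessapprox n^{1/2-1/p}.
\]

\subsubsection{Case II: The Bound for All Measures}

We need the following estimate, which is proved in Section~\ref{sec:small}.

\begin{lemma}\label{lem:small}
If $b$ is the dependence of generic vectors $v_1,\ldots,v_n\in\R^{n-1}$ and $2\leq q<\infty$, then
\[
\Prob\left(\Big|\sum b_i\Big|\leq3\|b\|_q\right)\geq\frac1{50}\,n^{1/q-1/2}.
\]
\end{lemma}

We verify~\eqref{eq:goal}, and may assume that $\E\|z_0\|^p>0$. Let $S=\sum_{i=0}^{d+1}s_i$, and let $\E_*$ denote expectation with respect to the density $S/\E S$. On the event $S>0$ put
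\[
\pi_i=\frac{s_i}{S},\qquad\rho_i=\frac{|a_i|^q}{\|a\|_q^q},\qquad\gamma_i=\pi_i^{1/p}\rho_i^{1/q},\qquad y_i=\sgn(a_i)\,\hat z_i,\qquad J=\Big\|\sum\gamma_iy_i\Big\|.
\]
Then $J\leq\sum\gamma_i\leq1$, and the right side of~\eqref{eq:rssp} equals $SJ^p\leq SJ$. Hence
\begin{equation}\label{eq:J}
\E\,e_p^p(\mu_{d+2},d)\leq\E_*J\cdot\E\|z_0\|^p,
\end{equation}
and we must bound $\E_*(1-J)$ from below.

We first compare $\pi$ with $\rho$, using the stability of H\"older's inequality as in~\cite{A}. Let $D=\sum(\sqrt{\pi_i}-\sqrt{\rho_i})^2$. Since $q>2$,
\[
\gamma_i=\pi_i^{1-2/q}(\sqrt{\pi_i\rho_i})^{2/q}\leq\Big(1-\frac2q\Big)\pi_i+\frac2q\sqrt{\pi_i\rho_i}.
\]
Summing gives $J\leq1-D/q$, that is,
\begin{equation}\label{eq:D}
D\leq q\,(1-J).
\end{equation}

Next, choose a unit vector $\theta$ with $\langle\sum\gamma_iy_i,\theta\rangle=J$, and let $\eta_i=1-\langle y_i,\theta\rangle\in[0,2]$. Then $\sum\gamma_i\eta_i\leq1-J$. As $\gamma_i\geq\min\{\pi_i,\rho_i\}$, we have $\pi_i\leq2\gamma_i+2(\sqrt{\pi_i}-\sqrt{\rho_i})^2$. The vector $Y=\sum\pi_iy_i$ therefore satisfies
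\begin{equation}\label{eq:Y}
1-\|Y\|^2\leq2(1-\|Y\|)\leq2\sum\pi_i\eta_i\leq4(1-J)+8D\leq(4+8q)(1-J).
\end{equation}

On the other hand, the terms of $Y$ cancel on average:
\begin{equation}\label{eq:cancel}
\E_*\|Y\|^2\leq\E_*\sum\pi_i^2.
\end{equation}
To prove this, condition on all samples other than $x_1$ and $x_2$, and let $S'=S-s_1-s_2$. By~\eqref{eq:two}, $\sgn(a_1a_2)=-\sgn(\alpha_1)\sgn(\alpha_2)$. With $F_i=\sgn(\alpha_i)s_i\hat z_i$, the $(1,2)$ term in the expansion of $S\|Y\|^2$ is
\[
-\frac{\langle F_1,F_2\rangle}{S}=-\int_0^\infty e^{-\tau S'}\langle F_1e^{-\tau s_1},F_2e^{-\tau s_2}\rangle\di\tau,
\]
read as $0$ if $S=0$. The integral of the absolute value is at most $s_1$. The conditional expectation is thus $-\int_0^\infty e^{-\tau S'}\|\E F_1e^{-\tau s_1}\|^2\di\tau\leq0$, and~\eqref{eq:cancel} follows by symmetry.

Since $\rho_j\leq2\pi_j+2(\sqrt{\pi_j}-\sqrt{\rho_j})^2$, we have
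\[
\sum_i\pi_i(1-\rho_i)=\sum_{i\neq j}\pi_i\rho_j\leq2\Big(1-\sum\pi_i^2\Big)+2D.
\]
Combining this with~\eqref{eq:cancel}, \eqref{eq:Y} and~\eqref{eq:D} yields
\begin{equation}\label{eq:deficit}
\E_*\sum_i\pi_i(1-\rho_i)\leq(8+18q)\,\E_*(1-J)\leq22q\,\E_*(1-J).
\end{equation}
The left side equals $\E[s_0(1-\rho_0)]/\E s_0$. By~\eqref{eq:rho0} and Lemma~\ref{lem:small}, applied to $\{u_i-u_0\}_{i=1}^{d+1}$,
\[
\E[1-\rho_0\mid x_0]=\E\Big[\frac1{1+R^q}\,\Big|\,x_0\Big]\geq\frac{(d+1)^{1/q-1/2}}{50\,(1+3^q)}.
\]
Together with~\eqref{eq:J} and~\eqref{eq:deficit}, this gives
\[
1-K_p(d)\geq\frac{(d+1)^{1/2-1/p}}{1100\,q\,(1+3^q)},
\]
and~(b) follows.

\subsubsection{Proof of Lemma~\ref{lem:small}}\label{sec:small}

Normalize $\|b\|=1$, and put
\[
\xi=\sum b_i,\qquad W=\sum_{i\neq j}b_i^2b_j^2=1-\sum b_i^4,\qquad\Psi(\delta)=\E\,\frac{W}{(1+\xi^2/\delta^2)^2}\quad(\delta>0).
\]
The weight $W$ is chosen so that
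\begin{equation}\label{eq:mono}
\Psi(\delta)/\delta\ \text{ is nonincreasing in }\delta.
\end{equation}
To prove this, note that by symmetry
\[
\Psi(\delta)=n(n-1)\,\E\,\frac{b_1^2b_2^2}{\big(\|b\|^2+(\sum b_i)^2/\delta^2\big)^2}.
\]
The fraction is invariant under scaling of $b$, so we may substitute~\eqref{eq:two}. The sum of the entries of that vector is $\phi_1-\phi_2$, where $\phi_i=\alpha_i-\langle w_i,\one\rangle$. Using $Q^{-2}=\int_0^\infty\tau e^{-\tau Q}\di\tau$, we write the fraction as
\[
\int_0^\infty\tau\,h_1h_2\,e^{-\tau\|w_1-w_2\|^2}\,e^{-\tau(\phi_1-\phi_2)^2/\delta^2}\di\tau,\qquad h_i=\alpha_i^2e^{-\tau\alpha_i^2}.
\]
The integrand is nonnegative, and $h_i$ is bounded for each $\tau$. We take the expectation given $v_3,\ldots,v_n$ inside the integral and insert
\[
e^{-\tau s^2/\delta^2}=\frac{\delta}{\sqrt{4\pi\tau}}\int_\R e^{\im\omega s}\,e^{-\delta^2\omega^2/(4\tau)}\di\omega.
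\]
The result is
\[
\delta\int_0^\infty\sqrt{\frac{\tau}{4\pi}}\int_\R\psi_\tau(\omega)\,e^{-\delta^2\omega^2/(4\tau)}\di\omega\di\tau,\qquad
\psi_\tau(\omega)=\E\left[h_1e^{\im\omega\phi_1}\,\overline{h_2e^{\im\omega\phi_2}}\,e^{-\tau\|w_1-w_2\|^2}\right].
\]
The function $\psi_\tau$ does not depend on $\delta$ and is nonnegative by~\eqref{eq:pos}. This proves~\eqref{eq:mono}.

If $|\xi|>2\delta$, then $(1+\xi^2/\delta^2)^{-2}\leq\frac4{25}(1+\xi^2/(2\delta)^2)^{-2}$. The contribution of this event to $\Psi(\delta)$ is thus at most $\frac4{25}\Psi(2\delta)\leq\frac8{25}\Psi(\delta)$. Since $W\leq1$, another use of~\eqref{eq:mono} gives
\begin{equation}\label{eq:ball}
\Prob(|\xi|\leq2\delta)\geq\frac{17}{25}\,\Psi(\delta)\geq\frac{17}{50}\,\delta\,\Psi(2)\qquad\text{for }0<\delta\leq2.
\end{equation}

By Lemma~\ref{lem:proj}(b), $\E\xi^2\leq1$, so $\Prob(|\xi|\leq2)\geq3/4$. Suppose first that $\Prob(|\xi|\leq2,\ W<1/2)\geq1/4$. On this event $\|b\|_q^2\geq\|b\|_\infty^2\geq\sum b_i^4>1/2$, so $|\xi|\leq3\|b\|_q$ and the lemma holds.

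Otherwise $\Prob(|\xi|\leq2,\ W\geq1/2)\geq1/2$, and hence $\Psi(2)\geq1/16$. Take $\delta=n^{1/q-1/2}$, which is at most $\|b\|_q$. Then~\eqref{eq:ball} gives $\Prob(|\xi|\leq2\|b\|_q)\geq17\delta/800\geq\delta/50$. \qed

\section{The Minimal Height and Simplices with a Fixed Vertex}\label{sec:other}

\subsection{The Minimal Height GCN}

The GCN $\cht(X)$ is the least distance from a vertex of $X\in H^{d+2}$ to the affine hull of the other vertices. The bound $\cht\leq(d+2)^{3/2}\cdls/\sqrt2$ of~\cite[Section~4]{LW}, together with~\eqref{eq:LW}, controls the integral of $\cht^2$ with a constant cubic in $d$. The true growth is linear.

\begin{theorem}\label{thm:height}
Every boundedly supported probability measure $\mu$ on $H$ satisfies
\[
\int_{H^{d+2}}\cht^2(X)\di\mu^{d+2}(X)\leq2(d+2)\,e_2^2(\mu,d).
\]
No constant smaller than $d+2$ is valid for all such $\mu$.
\end{theorem}

\begin{proof}
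The height at $x_i$ is the infimum of $\|\sum a_jx_j\|/|a_i|$ over all $a$ with $\sum a_j=0$ and $a_i\neq0$. Therefore
\[
\cht(X)=\min\Big\{\Big\|\sum a_jx_j\Big\|:\ \sum a_j=0,\ \|a\|_\infty=1\Big\}.
\]
In particular $\cht$ is Lipschitz, so the smoothing of Section~\ref{sec:smooth} is permitted. Taking $a$ to be the affine dependence of the $u_i$, we see that it suffices to prove
\[
\E\,\frac{\|\sum a_iz_i\|^2}{\|a\|_\infty^2}\leq2(d+2)\,\E\|z_0\|^2.
\]
By expanding in an orthonormal basis we may assume that the $z_i$ are real. We may also assume that they never vanish, by replacing the value $0$ with a constant that tends to $0$.

The numbers $b_i=a_iz_i$ form the dependence of the i.i.d.~vectors $v_i=(1,u_i)/z_i$. With $T=T(v_0,\ldots,v_{d+1})$,
\[
\Big(\sum a_iz_i\Big)^2=T\,\|b\|^2\leq T\,\|a\|_\infty^2\sum z_i^2.
\]
Lemma~\ref{lem:proj}(c) gives $\E[T\mid u_i,z_i]\leq2$ for each $i$, and the inequality follows.

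For the second claim, use the measure~\eqref{eq:example} with $\nu$ as in the proof of Proposition~\ref{prop:lower}. We have $\cht(X)\geq\inf_L\sum\dist(x_i,L)$, as one sees by choosing $L$ to contain a face. Lemma~\ref{lem:lift} with $p=1$ thus gives $\liminf_{h\to0}\cht(X)/h\geq\|(1,\beta)\|_\infty^{-1}$ when $X$ consists of the outlier and $d+1$ distinct points of the curve. The outlier occurs exactly once with probability $(d+2)\epsilon(1-\epsilon)^{d+1}$, and $e_2^2(\mu,d)\leq\epsilon h^2$. Any valid constant is therefore at least $(d+2)\,\E[\|(1,\beta)\|_\infty^{-2}1_A]$, which tends to $d+2$ by~\eqref{eq:lagrange}.
\end{proof}

\subsection{A Vertex at the Center of Mass}

In~\cite[Proposition~7.1]{LW}, inequality~\eqref{eq:LW} is also proved, with constant $1$, when one vertex is fixed at the center of mass $\xcm$ of $\mu$. The optimal constant for this variant is different from $1/2$, except when $d=2$.

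\begin{theorem}\label{thm:cm}
Every boundedly supported probability measure $\mu$ on $H$ satisfies
\[
\int_{H^{d+1}}\cdls^2(\xcm,x_1,\ldots,x_{d+1})\di\mu^{d+1}\leq\frac23\cdot\frac{d+1}{d+2}\,e_2^2(\mu,d).
\]
The constant is optimal for every $d\geq1$.
\end{theorem}

\begin{proof}
By~\cite[Proposition~3.1]{LW}, some flat $L$ attaining $e_2(\mu,d)$ contains $x_0=\xcm$. Use coordinates over $L$, so that $z_0=0$, and smooth as in Section~\ref{sec:smooth}. By~\eqref{eq:rss} and Lemma~\ref{lem:proj}(a), the integral is at most
\[
\frac{d+1}{d+2}\,\E\left[P_{11}\|z_1\|^2\right].
\]
By~\eqref{eq:P00}, $P_{11}=T/(1+T)$ with $T=T(u_0-u_1,u_2-u_1,\ldots,u_{d+1}-u_1)$. Given $x_1$, the first of these vectors is deterministic and almost surely nonzero. The others are i.i.d.~and almost surely form a basis. Lemma~\ref{lem:proj}(c) and Jensen's inequality give $\E[P_{11}\mid x_1]\leq2/3$.

For optimality, let $\nu$ be the law of $(1,t,\ldots,t^{d-1})\in\R^d$, where $t$ is the lacunary variable. For small $\epsilon$ put
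\[
\mu=(1-\epsilon-\sqrt\epsilon)\,\nu\times\delta_0+\epsilon\,\delta_{(0,h)}+\sqrt\epsilon\,\delta_y,
\]
where $y\in\R^{d+1}$ is chosen so that $\xcm=(-1,0,\ldots,0)$. The last coordinate of $y$ is $-\sqrt\epsilon\,h$, so $e_2^2(\mu,d)\leq(1+\sqrt\epsilon)\,\epsilon h^2$.

With probability $(d+1)\epsilon(1-\epsilon-\sqrt\epsilon)^d$, the sample consists of $(0,h)$ and $d$ draws from $\nu$. If their parameters $t_1>\cdots>t_d$ are distinct, then these draws and $\xcm$ affinely span $\R^d\times\{0\}$. By~\eqref{eq:lagrange} with $k=d-1$, they have the weight vector $\beta=\frac12(1,\ell_1,\ldots,\ell_d)$, whose first entry belongs to $\xcm$. Moreover $\|(1,\beta)\|^{-2}\to2/3$ as $\lambda\to0$. Apply Lemma~\ref{lem:lift} with $p=2$, and let $h\to0$, $\epsilon\to0$, $\lambda\to0$ and $M\to\infty$, in this order. Any valid constant is then at least $\frac23\cdot\frac{d+1}{d+2}$.
\end{proof}

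\section{Statistical Consequences}\label{sec:stat}

\subsection{Bessel's Correction for Principal Components}

The quantity $e_2^2(\mu_N,d)$ is the sum of all but the $d$ largest eigenvalues of the empirical covariance, normalized by $1/N$. It is the usual estimate of the variance left unexplained by $d$ principal components. By Theorem~\ref{thm:main}, $(N-d)/(N-d-1)$ is the largest factor by which it can be multiplied without being biased upward for some $\mu$. The factor $N/(N-d-1)$, suggested by degrees of freedom, can overestimate in expectation by a ratio arbitrarily close to $N/(N-d)$, but never by more.

Applying Theorem~\ref{thm:main} to $\mu_N$ itself also improves the deterministic left inequalities of~\cite[Theorem~8.1]{LW} by a factor of two.

\subsection{The Training Error of Linear Regression}

Let $(u_i,y_i)$ be $N\geq d+2$ i.i.d.~bounded pairs, with $u_i$ absolutely continuous in $\R^d$ and $y_i$ real. The proof of Theorem~\ref{thm:main} bounds the expectation of the right side of~\eqref{eq:rss}. Taking $z_i$ to be the residuals of the best population fit, we obtain
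\[
\E\min_{f\text{ affine}}\frac1N\sum_i(y_i-f(u_i))^2\leq\frac{N-d-1}{N-d}\,\min_{f\text{ affine}}\E\,(y_0-f(u_0))^2.
\]
This requires neither a correct linear model nor noise of constant variance.

\section{Discussion}\label{sec:discuss}

\subsection{The Role of Outliers and of Scales}

The outlier in our examples is needed. Suppose that $\mu$ is supported within distance $r$ of a $d$-flat. Since $\E P_{00}=(N-d-1)/N$, inequality~\eqref{eq:diag} gives
\[
\E\,e_2^2(\mu_N,d)\leq\frac{N-d-1}{N}\,r^2.
\]
The count of degrees of freedom is thus valid if the LS error of $\mu$ is replaced by its uniform error.

Widely separated scales, in contrast, are not needed to rule out a constant of order $1/d$. For $p=2$, the Gaussian example of Section~\ref{sec:gauss} gives the lower bound $\E[nG^2/(nG^2+\|g\|^2)]$. As $d\to\infty$ this tends to $\E[G^2/(1+G^2)]$, which is about $0.34$.

\subsection{Remaining Constants}

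We have not determined the exact value of $K_p(d)$ for $p\notin\{1,2\}$, nor closed the factor of two in Theorem~\ref{thm:height}. Theorem~\ref{thm:Lp} is restricted to $N=d+2$ because its proof uses the uniqueness of the affine dependence. It would be interesting to find the order of $1-K_p(d,N)$ in both $d$ and $N$ for $p\neq2$.

\end{document}
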